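# FRMG: Folded Range Move Graphs for the Compact and Exact Representation of MRFs

Claude

*Autonomous unpublished manuscript*

**Abstract** A range move optimizes a Markov random field (MRF) over a submodular set of $m$ labels by one $st$-mincut. For a strictly convex prior, the known graphs spend $\Theta(m^2)$ edges on each pair of neighbors, and Liu et al. reduced the constant in this count. In this paper, we ask how many edges are necessary when auxiliary nodes are allowed. We introduce folded range move graphs (FRMG) and prove lower bounds that apply to all exact graphs. For the quadratic prior on consecutive labels, the answer is $\Theta(m\log m)$. For the Huber prior with threshold $2\le T<m$, it is $\Theta(m\log T)$. For every piecewise polynomial prior, convex or not, every submodular subset of $\{0,\dots,n\}$ has an exact graph with $O(m\log^2m\log^2n)$ edges. Convexity alone does not suffice, since the log-cosh prior needs $\Theta(m^2)$ edges. Finally, $m^2/2+O(m)$ edges suffice for every submodular set. This is half the count of Liu et al., and it is optimal in the worst case among graphs whose cut cost equals the potential.

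**Keywords** Markov random field · Range move algorithms · Graph construction · Submodular functions · Lower bounds

## 1 Introduction

Many labeling problems in vision, including restoration and stereo, are posed as the minimization of an MRF energy. Graph cuts minimize this energy exactly when the pairwise term is convex (Ishikawa 2003) or, more generally, submodular (Schlesinger and Flach 2006). For other priors, range move algorithms (Veksler 2007; Kumar et al. 2011) apply the same construction repeatedly to intervals of labels. The generalized range move algorithms of Liu et al. (2017) apply it to arbitrary submodular sets of labels.

A move over more labels searches a larger space, but its graph grows quadratically. With 256 labels, the standard graph of a megapixel image takes about 1000 GB (Ajanthan et al. 2016). Liu et al. (2017) observed that about half of its pairwise edges can be removed without changing the move, and reported a corresponding speedup on truncated quadratic priors. Their observation suggests three questions. (i) Is their graph the smallest one that models a range move exactly? (ii) Can the saving exceed a constant factor, even on irregularly spaced label sets? (iii) Is there a convex prior for which it cannot?

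We answer these questions with an operation called a *fold*, which replaces two labels by their maximum and minimum. One fold halves the graph. For the quadratic prior, the folded problem can be folded again, and repetition gives a nearly linear graph. This graph then serves as a building block for other priors and label sets.

The paper makes three contributions:

- We determine the smallest exact graphs for the quadratic and Huber priors up to a constant factor. To our knowledge, no exact graph with $o(m^2)$ edges was known for any strictly convex prior.
- We construct exact graphs for all piecewise polynomial priors on all submodular sets, with size linear in $m$ up to logarithmic factors.
- We halve the graph of Liu et al. for every submodular set, and show that explicit convex priors require quadratically many edges. The lower bounds persist when auxiliary nodes are shared across the whole MRF.

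Sec. 2 fixes the model and reviews earlier work. Sec. 3 gives the constructions and Sec. 4 the lower bounds. Sec. 5 compares graph sizes, and Sec. 6 concludes.

## 2 Background and related work

### 2.1 Preliminaries of range moves

Let $(\mathcal P,\mathcal E)$ be the graph of an MRF with labels $\mathcal L=\{0,\dots,n\}$ and energy

$$E(f)=\sum_{p\in\mathcal P}\theta_p(f_p)+\sum_{(p,q)\in\mathcal E}\theta(f_p,f_q).$$

The unary terms are arbitrary. The pairwise term is symmetric, with $\theta(\alpha,\alpha)=0$. When $\theta(\alpha,\beta)=g(|\alpha-\beta|)$, we call $g$ the *prior*.

A move uses a set $\mathcal L_s=\{l_0<\dots<l_M\}$ of $m=M+1$ labels. We assume $M\ge3$. A *state* is a pair $(a,b)\in\{0,\dots,M\}^2$, and the *potential* of the move is $F(a,b)=\theta(l_a,l_b)$. For any function $F$ of the state and any *cell* $(i,j)\in\{1,\dots,M\}^2$, put

$$\psi(i,j)=F(i,j-1)+F(i-1,j)-F(i,j)-F(i-1,j-1).\tag{1}$$

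The set $\mathcal L_s$ is *submodular* if $\psi\ge0$. We write $\log$ for the binary logarithm and $x_+=\max(x,0)$.

### 2.2 Graph gadgets

As usual, the label of a vertex $p$ is encoded by a chain of nodes $p_1,\dots,p_M$. The label is $l_a$ when exactly $p_1,\dots,p_a$ lie on the source side. Infinite edges $(p_{i+1},p_i)$, added once per vertex, enforce this form.

**Definition 1** A *gadget* is a finite directed graph with capacities in $(0,\infty]$. Its nodes are $s$, $t$, the chains of $p$ and $q$, and any number of auxiliary nodes. A node set $S$ is *admissible* for $(a,b)$ if

$$s\in S,\qquad t\notin S,\qquad p_i\in S\Leftrightarrow i\le a,\qquad q_j\in S\Leftrightarrow j\le b.$$

Let $c(S)$ be the total capacity of the edges leaving $S$, and let $cut(a,b)$ be its minimum over admissible sets. The gadget *models* $F$ if $cut=F+C$ for a constant $C$, called the *offset*.

**Definition 2** An edge is *inner* if neither of its ends is $s$ or $t$. The *size* of a gadget is its number of inner edges, and $\sigma(F)$ is the least size of a gadget that models $F$.

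Each node needs at most one edge from $s$ and one to $t$. An auxiliary node without inner edges only affects the offset. Thus a gadget of size $N$ needs $O(M+N)$ nodes and edges in total.

**Lemma 1** *(i) $\sigma(F+F')\le\sigma(F)+\sigma(F')$, and $\sigma(\lambda F)=\sigma(F)$ for $\lambda>0$. (ii) $\sigma(F)$ depends only on $\psi$. (iii) If $\psi\ge0$, then $\sigma(F)$ is at most the number of nonzero entries of $\psi$. (iv) Restricting $a$ and $b$ to subintervals does not increase $\sigma$ (Proof in Appendix A).*

In both the swap graph and the expansion graph of Liu et al. (2017), the edges defined by their Eq. (10) form a gadget for $F$. There are only $O(M)$ other edges per vertex or pair. Substituting any other gadget for $F$ shifts the costs of all labelings by one constant, so the optimal moves are unchanged.

### 2.3 Previous constructions and techniques

**Exact graphs** Ishikawa's graph has about $2m^2$ directed edges per pair. The gadget of Liu et al. (2017) has offset zero and $M(M+1)$ edges when $\psi>0$. The reduction of Schlesinger and Flach (2006), which is Lemma 1(iii), uses $M^2$ edges and modifies the unary terms. These counts become linear for priors with a bounded number of linear pieces. Ajanthan et al. (2016) keep the quadratic graph but store its flow in linear space, using a specialized max-flow algorithm.

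**Folding** Our recursion has well-known relatives. Zadeh (1973) built small networks on which min-cost flow algorithms take exponentially many steps. In the version of Disser and Skutella (2015), the $j$-th augmenting path costs $j$, so the cost is quadratic in the flow value. The program in Sec. 3.2 is essentially the dual of that network, and its graph follows the pattern of the odd-even merge of Batcher (1968). Repeated reflection also underlies compact approximations of the disc (Ben-Tal and Nemirovski 2001) and of the square function (Yarotsky 2017; Beach et al. 2020). Compressing graphs through complete bipartite subgraphs, as in Sec. 3.3, goes back to Feder and Motwani (1995).

**Lower bounds** Auxiliary nodes in cut representations have been studied for mimicking networks (Krauthgamer and Rika 2013) and approximate hyperedge gadgets (Benson et al. 2020). There, the terminals may be split in exponentially many ways, whereas a range move has only $m^2$ states. Our first lower bound shows that a gadget must contain a shifting graph, and then uses the counting argument of Pippenger and Valiant (1976).

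## 3 Folded graph construction

Sec. 3.1 applies one fold to an arbitrary submodular set. Sec. 3.2 iterates the fold for the quadratic and Huber priors. Sec. 3.3 extends the result to piecewise polynomial priors and nonconsecutive labels.

### 3.1 A single fold

A symmetric potential depends only on $\max(a,b)$ and $\min(a,b)$. We add nodes $X_1,\dots,X_M$ for the maximum and $Y_1,\dots,Y_M$ for the minimum, with the following edges:

- For each $i$, the edges $(p_i,X_i)$, $(q_i,X_i)$, $(Y_i,p_i)$ and $(Y_i,q_i)$ have infinite capacity.
- For $j<i$, the edge $(X_i,Y_j)$ has capacity $\psi(i,j)$.
- For each $i$, the edge $(X_i,Y_i)$ has capacity $\psi(i,i)/2$.

Edges of capacity zero are omitted. The gadget of Liu et al. has one triangular array of edges for $a>b$ and another for $a<b$. Here one array serves both cases.

**Theorem 1** *For every submodular set, this gadget models $F$ with offset zero and has size at most $M(M+1)/2+4M$ (Proof in Appendix A).*

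### 3.2 Repeated folds

It is convenient to describe larger gadgets by integer variables. A *difference program* is a sum of terms

$$c\,(z_u-z_v-\tau)_+,\qquad c\in(0,\infty],\quad\tau\in\mathbb Z,$$

in the variables $z_1=a$, $z_2=b$ and auxiliary variables $z_3,z_4,\dots$. A term with $c=\infty$ expresses the constraint $z_u-z_v\le\tau$. The next lemma is Ishikawa's encoding, with the observation that auxiliary chains need no ordering edges.

**Lemma 2** *Suppose that minimizing a difference program with $R$ terms over its auxiliary variables gives $F(a,b)$ plus a constant. Suppose also that the minimum is attained with each $z_v$ in an integer interval $[\zeta_v,\zeta_v+M]$ that does not depend on $(a,b)$. Then $\sigma(F)\le RM$ (Proof in Appendix B).*

For an integer $T\ge1$, the Huber prior is

$$H_T(d)=\begin{cases}d^2,&0\le d\le T;\\2Td-T^2,&d\ge T.\end{cases}$$

With $H_0=0$, it satisfies two identities on the nonnegative integers:

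$$H_{2B}(d)=2Bd-B^2+H_B(|d-B|),\tag{2}$$

$$H_T(d)=H_{T-1}(d)+(d-T+1)_++(d-T)_+.\tag{3}$$

The absolute value in (2) is again a maximum minus a minimum. Let $\mathrm{Fold}(U,V)$ create two new variables $X,Y$ with the four constraints

$$X\ge U,\qquad X\ge V,\qquad Y\le U,\qquad Y\le V.$$

Algorithm 1 uses one fold for each halving of $T$.

**Algorithm 1** The folded program for $H_T(|a-b|)$

```
Input: an integer T ≥ 1.
1: (X,Y) := Fold(a,b).
2: while T > 4 do
3:    if T is odd then
4:       Add (X−Y−T+1)₊ and (X−Y−T)₊.  Set T := T−1.
5:    else
6:       Add T·(X−Y)₊.  Set T := T/2.
7:       (X,Y) := Fold(X−T, Y).
8: Add (X−Y)₊, (X−Y−T)₊, and 2(X−Y−j)₊ for 0 < j < T.
Output: the added terms and the constraints of all folds.
```

**Theorem 2** *Let the labels be consecutive. For the Huber prior $H_T$,*

$$\sigma(F)\le(7\lfloor\log T\rfloor+6)M.$$

*For the quadratic prior, $\sigma(F)\le(5\lceil\log M\rceil-1)M$ (Proof in Appendix B).*

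The theorem covers the usual range moves for the truncated quadratic, because that prior is quadratic within each range. It also covers global optimization with a quadratic prior and arbitrary unary terms. That problem becomes one $st$-mincut with $O(|\mathcal P|m+|\mathcal E|m\log m)$ edges.

### 3.3 General submodular sets

An irregular label set has no translation symmetry, so Algorithm 1 does not apply to it. However, the matrix $\psi$ of $(a-b)^2/2$ consists of ones. Attaching its gadget to selected chain nodes therefore models any complete bipartite pattern of equal capacities. Binary expansion then gives every nonnegative integer outer product.

**Lemma 3** *Let $\psi(i,j)=u(i)v(j)$, where $u$ and $v$ have nonnegative integer entries below $2^B$ and at most $k$ nonzero entries each. Then $\sigma(F)=O(B^2k\log(k+1))$ (Proof in Appendix C).*

For a piecewise polynomial prior, $\psi$ splits into blocks that are short nonnegative combinations of such products.

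**Theorem 3** *Suppose that $\{0,\dots,n\}$ is divided into $K$ intervals, on each of which $g$ agrees with a real polynomial of degree at most $r$, where $r\ge1$. Then every submodular set satisfies*

$$\sigma(F)=O(Kr^7M\log^2M\log^2n)$$

*(Proof in Appendix C).*

The implied constant is absolute. The prior need not be convex, and the set need not come from the candidate intervals of Liu et al. Since the bound is polynomial in the degree, it also gives high-precision graphs for analytic priors.

**Corollary 1** *Fix a prior whose restriction to $x>0$ extends holomorphically to $|\mathrm{Im}\,z|<\mathrm{Re}\,z$, with $|g(z)|\le A(1+|z|)^A$ there for some constant $A>0$. For every submodular set and every $0<\varepsilon<1$, there is a function $F'$ with $|F'-F|\le\varepsilon$ and*

$$\sigma(F')\le M\,(\log(n/\varepsilon))^{O(1)}$$

*(Proof in Appendix C).*

Examples are the powers $x^\gamma$, the Charbonnier prior $\sqrt{x^2+\gamma^2}-\gamma$ and the Geman–McClure prior $x^2/(x^2+\gamma^2)$, for $\gamma>0$, as well as $\ln\cosh x$.

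## 4 Lower bounds on the graph size

The bounds in this section allow arbitrary auxiliary nodes and real capacities. They rest on the fact that minimum cuts can be chosen to grow with the state.

### 4.1 Disjoint paths

If $\psi(i,j)>0$, then $p_i$ and $q_j$ must be connected through nodes that change sides between the states $(i-1,j-1)$ and $(i,j)$. Along a diagonal of states, each node changes sides at most once. A gadget therefore contains a family of disjoint paths for every shift $i-j$, which forces it to have many edges.

**Theorem 4** *Let $\Omega$ be a nonempty set of cells on which $\psi>0$. Suppose that it has $k_i$ cells in row $i$, and that $i-j$ takes $\Delta$ values on it. Then, with $0\ln0=0$,*

$$\sigma(F)\ge\frac{\mathrm e}{2\Delta}\sum_{i=1}^Mk_i\ln k_i$$

*(Proof in Appendix D).*

For $H_T$ on consecutive labels with $T\le M$, we have $\psi(i,j)=2$ whenever $|i-j|<T$. These cells give $\Delta=2T-1$ and $k_i\ge T$. Since $(\mathrm e/4)\ln2>0.47$, Theorems 2 and 4 yield the following.

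**Corollary 2** *On consecutive labels, the Huber prior with $2\le T\le M$ satisfies*

$$0.47\,M\log T\le\sigma(F)\le(7\log T+6)M,$$

*and the quadratic prior satisfies*

$$0.47\,M\log M\le\sigma(F)\le5M\lceil\log M\rceil.$$

The last lower bound holds whenever all entries of $\psi$ are positive. Thus no strictly convex prior has a graph of linear size, and the quadratic prior is the cheapest of them up to a constant factor.

### 4.2 Private edges

If the potential grows geometrically, the edges cut at cheaper states cannot pay for a more expensive state. Each state then needs an edge of its own.

**Theorem 5** *Let $F(a,b)=h(a-b)$ with $h\ge0$, and let $-M\le d_0<d_1\le M$ be integers. Suppose that $h(d)>0$ and $h(d)\ge4h(d-1)$ for $d_0<d\le d_1$. Let*

$$\Omega=\{(a,b):1\le a\le M,\ 0\le b<M,\ d_0<a-b\le d_1\}.$$

*Then $\sigma(F)\ge|\Omega|/2$, and every gadget that models $F$ with offset zero has size at least $|\Omega|$ (Proof in Appendix E).*

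**Corollary 3**

*(i) For $g(x)=4^x-1$ on consecutive labels, $\sigma(F)\ge M(M+1)/4$. With offset zero, $M(M+1)/2$ inner edges are necessary.*

*(ii) For $g(x)=\ln\cosh x$ on consecutive labels, $\sigma(F)\ge M(M-1)/4$.*

*(iii) For $g(x)=x^2$ on the $2k+2$ labels $4^k\pm4^i$, $0\le i\le k$, we have $\sigma(F)\ge k^2/2$ (Proof in Appendix E).*

By (i), Theorem 1 is optimal in the worst case among gadgets with offset zero, up to the additive term $4M$. By (ii), the error $\varepsilon$ cannot be removed from Corollary 1. By (iii), a nearly linear bound in Theorem 3 must depend on $n$.

### 4.3 Sharing nodes between pairs

One might hope to avoid these bounds by letting different pairs of neighbors share auxiliary nodes. On a pixel grid this gains at most a constant factor.

**Proposition 1** *Consider a graph with one chain for each vertex of the MRF and arbitrary auxiliary nodes. Suppose that, for every labeling $f\in\mathcal L_s^{\mathcal P}$, its minimum admissible cut equals $E(f)$ plus a fixed constant. If $\mathcal E$ contains a matching of $\mu$ edges, then the graph has at least $\mu\,\sigma(F)$ inner edges (Proof in Appendix F).*

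A 4-connected grid is a union of four matchings, so it needs at least $|\mathcal E|\sigma(F)/4$ inner edges.

## 5 Comparison of graph sizes

Table 1 evaluates the bounds for the quadratic prior on consecutive labels. The entries count directed inner edges per pair of neighbors.

**Table 1** Sizes of exact gadgets. The last column is an upper bound.

| Labels $m$ | Liu et al. (2017) | One fold (Theorem 1) | Repeated folds (Theorem 2) |
|---|---|---|---|
| 16 | 240 | 180 | 285 |
| 64 | 4,032 | 2,268 | 1,827 |
| 256 | 65,280 | 33,660 | 9,945 |
| 1024 | 1,047,552 | 527,868 | 50,127 |

One fold gives the smaller bound for short ranges, and repeated folds give the smaller bound for long ones. They use $2M$ and $2M(\lceil\log M\rceil-1)$ auxiliary nodes, respectively. Both are ordinary graphs that any max-flow solver accepts. We have not measured run times, which also depend on the solver and on path lengths.

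## 6 Conclusions and discussions

We have shown that the size of an exact range move graph varies widely among convex priors. It is $\Theta(m\log m)$ for the quadratic prior and $\Theta(m^2)$ for the log-cosh prior. For piecewise polynomial priors it is linear up to logarithmic factors, on every submodular set.

Some gaps remain. We have not determined the constant in Corollary 2 or the correct logarithmic factors in Theorem 3. With a nonzero offset, the worst-case size is known only within a factor of about two. Our quadratic lower bounds also use entries of $\psi$ that span an exponential range. We do not know whether every convex prior with polynomially bounded integer values has a nearly linear graph.

## References

Ajanthan T, Hartley R, Salzmann M (2016) Memory efficient max flow for multi-label submodular MRFs. In: CVPR. Extended version arXiv:1702.05888

Batcher KE (1968) Sorting networks and their applications. In: AFIPS Spring Joint Computer Conference, pp 307–314

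Beach B, Hildebrand R, Huchette J (2020) Compact mixed-integer programming formulations in quadratic optimization. arXiv:2011.08823

Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. Mathematics of Operations Research 26(2):193–205

Benson AR, Kleinberg J, Veldt N (2020) Augmented sparsifiers for generalized hypergraph cuts with applications to decomposable submodular function minimization. arXiv:2007.08075

Disser Y, Skutella M (2015) The simplex algorithm is NP-mighty. In: SODA. arXiv:1311.5935

Feder T, Motwani R (1995) Clique partitions, graph compression and speeding-up algorithms. Journal of Computer and System Sciences 51(2):261–272

Ishikawa H (2003) Exact optimization for Markov random fields with convex priors. IEEE Transactions on Pattern Analysis and Machine Intelligence 25(10):1333–1336

Krauthgamer R, Rika I (2013) Mimicking networks and succinct representations of terminal cuts. In: SODA. arXiv:1207.6246

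Kumar MP, Veksler O, Torr PHS (2011) Improved moves for truncated convex models. Journal of Machine Learning Research 12:31–67

Liu K, Zhang J, Yang P, Maybank S, Huang K (2017) GRMA: Generalized range move algorithms for the efficient optimization of MRFs. International Journal of Computer Vision 121

Pippenger N, Valiant LG (1976) Shifting graphs and their applications. Journal of the ACM 23(3):423–432

Schlesinger D, Flach B (2006) Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden

Topkis DM (1978) Minimizing a submodular function on a lattice. Operations Research 26(2):305–321

Veksler O (2007) Graph cut based optimization for MRFs with truncated convex priors. In: CVPR

Yarotsky D (2017) Error bounds for approximations with deep ReLU networks. Neural Networks 94:103–114

Zadeh N (1973) A bad network problem for the simplex method and other minimum cost flow algorithms. Mathematical Programming 5:255–266

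## A Proof of Theorem 1

### A.1 Proof of Lemma 1

(i) Take the union of two gadgets with disjoint auxiliary nodes, or scale all capacities.

(ii) Two functions with the same $\psi$ differ by a function of $a$ plus a function of $b$. Up to a constant, a function of $a$ is a sum of terms $\delta_i\mathbf 1[i\le a]$. Such a term is modeled by an edge $(p_i,t)$ of capacity $\delta_i$ if $\delta_i>0$, and by an edge $(s,p_i)$ of capacity $-\delta_i$ if $\delta_i<0$. These edges are not inner. The same applies to $b$.

(iii) The edge $(p_i,q_j)$ with unit capacity models $\mathbf 1[a\ge i,\ b<j]$. The matrix $\psi$ of this function is $1$ at $(i,j)$ and $0$ elsewhere. Apply (i) and (ii).

(iv) Merge each chain node whose side is fixed into $s$ or $t$. ∎

### A.2 Proof of Theorem 1

By symmetry, assume $a\ge b$. An admissible set of finite cost contains $X_i$ for $i\le a$ and omits $Y_j$ for $j>b$. Its cost is therefore at least

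$$\sum_{b<j<i\le a}\psi(i,j)+\frac12\sum_{b<i\le a}\psi(i,i)=\frac12\sum_{b<i,j\le a}\psi(i,j),$$

where we used the symmetry of $\psi$. The right side telescopes to

$$\tfrac12\bigl(F(a,b)+F(b,a)-F(a,a)-F(b,b)\bigr)=F(a,b).$$

The admissible set whose auxiliary nodes are $X_1,\dots,X_a,Y_1,\dots,Y_b$ attains this cost. ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 2

Take $\zeta_1=\zeta_2=0$. For each variable $z_v$, create nodes $v[i]$ for $\zeta_v<i\le\zeta_v+M$, using the chains of $p$ and $q$ for $z_1$ and $z_2$. Set $v[i]=s$ for $i\le\zeta_v$ and $v[i]=t$ for $i>\zeta_v+M$.

For a term $c(z_u-z_v-\tau)_+$, add the edges $(u[i+\tau],v[i])$, $i\in\mathbb Z$, with capacity $c$. Discard those that start at $t$ or end at $s$. Finitely many remain, and at most $M$ of them are inner.

Given an admissible set $S$, let $z_v$ be $\zeta_v$ plus the number of created nodes of that variable in $S$. Then $z_1=a$, $z_2=b$, and

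$$\sum_{i\in\mathbb Z}\bigl(\mathbf 1_S(u[i+\tau])-\mathbf 1_S(v[i])\bigr)=z_u-\tau-z_v.$$

Hence at least $(z_u-z_v-\tau)_+$ edges of this term leave $S$. So $c(S)$ is at least the value of the program at $z$.

Conversely, let $z$ be a minimizer in the stated intervals. The set $\{v[i]:i\le z_v\}$ is admissible, and its cost equals the value of the program at $z$. ∎

### B.2 Proof of Theorem 2

We first check the identities. Both sides of (2) equal $d^2$ for $d\le2B$, and $4Bd-4B^2$ for $d\ge2B$. Both sides of (3) equal $d^2$ for $d\le T-1$, and $2Td-T^2$ for $d\ge T$.

We claim the following at each test of line 2. For any integers $X\ge Y$, the terms created from then on, minimized over the variables created from then on, give $H_T(X-Y)$ plus a constant. We argue by backward induction.

- At the last test, the claim follows by summing (3).
- For line 4, it follows from (3).
- For lines 6–7, let $T=2B$ at the test, and let $X',Y'$ be the new variables. The constraints give $X'-Y'\ge|X-Y-B|$, with equality for $X'=\max(X-B,Y)$ and $Y'=\min(X-B,Y)$. Since $H_B$ is nondecreasing, this choice is optimal. The claim follows from (2).

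The same argument at line 1 shows that the minimum of the whole program is $H_T(|a-b|)$ plus a constant.

In the minimizer just described, each variable $z(a,b)$ is obtained from $a$ and $b$ by maxima, minima and subtraction of constants. It is therefore nondecreasing in both arguments, and $z(M,M)=z(0,0)+M$. So Lemma 2 applies with $\zeta=z(0,0)$.

Let $R(T)$ count the terms, including constraints, created after line 1. We have $R(T)=T+1$ for $T\le4$, $R(5)=7$, and $R(T)\le7+R(\lfloor T/2\rfloor)$ for $T\ge6$. Thus $R(T)\le7\lfloor\log T\rfloor+2$. Line 1 adds four terms, which gives the first bound.

For the quadratic prior, take $T=2^k$ with $k=\lceil\log M\rceil\ge2$. Then $H_T(|a-b|)=(a-b)^2$ on all states, and the program has $4+5(k-2)+5=5k-1$ terms. ∎

## C Proof of Theorem 3

### C.1 Proof of Lemma 3

First let $u$ and $v$ be the indicators of sets $I$ and $J$. Take the gadget of Theorem 2 for $(x-y)^2/2$ on chains of length $\max(k,3)$. Identify the first $|I|$ nodes of its first chain, in order, with the nodes $p_i$, $i\in I$. Identify the remaining nodes of that chain with $t$. Treat the second chain and $J$ in the same way.

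The result models $(x-y)^2/2$ with $x=|I\cap[1,a]|$ and $y=|J\cap[1,b]|$. Its matrix $\psi$ is the indicator of $I\times J$, and its size is $O(k\log(k+1))$.

In general, the binary expansions of $u$ and $v$ express $\psi$ as a positive combination of at most $B^2$ such indicators. Apply Lemma 1. ∎

### C.2 Proof of Theorem 3

Put $G(d)=g(|d|)$ and $w(d)=G(d+1)-2G(d)+G(d-1)$ for $|d|<n$. Telescoping gives

$$\psi(i,j)=\sum_{l_{i-1}<x\le l_i}\ \sum_{l_{j-1}<y\le l_j}w(x-y).\tag{4}$$

We say that the cell $(i,j)$ *covers* the integer points $(x,y)$ in this sum.

*Step 1: zones.* We divide the domain of $w$ into $O(Kr)$ integer intervals, called zones, such that on each zone $[\alpha,\beta]$

$$w(d)=\pm Q(d-\alpha,\beta-d).\tag{5}$$

Here the sign is fixed on the zone, and $Q$ has nonnegative coefficients and total degree at most $r$.

The function $G$ has at most $2K$ polynomial pieces. Make their endpoints one-point zones, where (5) is trivial. On the rest of a piece, $w$ agrees with a polynomial $W$ of degree at most $r$. If $W=0$, one zone suffices. Otherwise, divide the rest into at most $r+1$ zones $[\alpha,\beta]$ so that no complex root of $W$ has its real part in $(\alpha,\beta)$.

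Up to sign, each real root $\rho$ then contributes a factor

$$(d-\alpha)+(\alpha-\rho)\quad\text{or}\quad(\beta-d)+(\rho-\beta)$$

whose second summand is nonnegative. Each conjugate pair contributes the square of such a factor plus a positive constant. Multiplying the factors proves (5).

*Step 2: blocks.* For $0\le k\le\lceil\log M\rceil$, divide $\{1,\dots,M\}$ into consecutive intervals of length $2^k$, the last possibly shorter. A block of level $k$ is a product of two such intervals. It is *pure* if the differences $x-y$ of the points it covers all lie in one zone.

These differences form an integer interval. So an impure block covers a point on a line $x-y=\beta$, where $\beta$ is the right end of a zone. Both coordinates increase along this line, so its integer points meet at most $2\lceil M/2^k\rceil$ blocks of level $k$. Hence level $k$ has $O(KrM/2^k)$ impure blocks.

Starting from the top block, subdivide each impure block into its at most four children. This partitions the cells into pure blocks and $O(KrM)$ impure single cells. The side lengths $2^k$ of the pure blocks sum to $O(KrM\log M)$. Each impure cell costs at most one edge, by Lemma 1(iii).

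*Step 3: a pure block.* Suppose that the block covers $[x_0,x_1]\times[y_0,y_1]$ and has zone $[\alpha,\beta]$. If the sign in (5) is negative, then (4) gives $\psi\le0$ on the block. Submodularity then gives $\psi=0$, and no edges are needed.

Otherwise, substitute into (5) the identities

$$x-y-\alpha=(x-x_0)+(y_1-y)+(x_0-y_1-\alpha),$$

$$\beta-x+y=(x_1-x)+(y-y_0)+(\beta-x_1+y_0).$$

The last summand of each is nonnegative by purity. Thus $w(x-y)$ is a nonnegative combination of at most $(r+1)^4$ products

$$(x-x_0)^{e_1}(x_1-x)^{e_2}\,(y-y_0)^{e_3}(y_1-y)^{e_4},\qquad e_1+e_2+e_3+e_4\le r.$$

Summing one product as in (4) gives a matrix $u(i)v(j)$ on the block. The entries of $u$ and $v$ are integers in $[0,n^{r+1}]$, and we extend both vectors by zero. By Lemmas 1 and 3, a pure block of level $k$ costs

$$O\bigl(r^4\cdot r^2\log^2n\cdot2^k\log M\bigr)$$

edges. Summing over the blocks proves the theorem. ∎

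### C.3 Proof of Corollary 1

Let $\eta=\varepsilon/(1+2n^2)$. For each power of two $D\le n$, the closed disc with center $3D/2$ and radius $D$ lies in the given sector. By Cauchy's estimate, the Taylor polynomial of degree $r$ at $3D/2$ approximates $g$ on $[D,2D]$ within $A(1+3n)^A2^{-r}$.

Treating $0$ as a separate piece, we obtain a piecewise polynomial $\tilde g$ with $|\tilde g-g|\le\eta$ on $\{0,\dots,n\}$. It has $K=O(\log n)$ pieces of degree $r=O(\log(n/\varepsilon))$.

Replacing $g$ by $\tilde g$ lowers each entry of $\psi$ by at most $4\eta$. Adding $2\eta x^2$ raises each entry by at least $4\eta$, by (4). Hence $\mathcal L_s$ is submodular for $\tilde g(x)+2\eta x^2$, which is within $\varepsilon$ of $g$. Apply Theorem 3 to this prior. ∎

## D Proof of Theorem 4

### D.1 A related lemma

The following fact is standard (Topkis 1978).

**Lemma 4** *In a gadget that models $F$, each state has a smallest admissible set of minimum cost, denoted $S(a,b)$. If $a\le a'$ and $b\le b'$, then $S(a,b)\subseteq S(a',b')$. The same holds for any number of chains.*

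*Proof* Let $S$ and $S'$ be optimal for $(a,b)$ and $(a',b')$. Then $S\cap S'$ and $S\cup S'$ are admissible for these two states, respectively. Since

$$c(S\cap S')+c(S\cup S')\le c(S)+c(S'),$$

both are optimal. Taking equal states shows that a smallest optimal set exists. Taking $S=S(a,b)$ and $S'=S(a',b')$ then gives $S\subseteq S\cap S'$. The argument does not depend on the number of chains. ∎

### D.2 Proof of Theorem 4

Take a gadget of size $N$ without loops. Regard its inner edges as an undirected multigraph, with degrees $\deg v$. For $(i,j)\in\Omega$, put

$$S_0=S(i-1,j-1),\qquad A_{ij}=S(i,j)\setminus S_0.$$

The set $A_{ij}$ contains $p_i$ and $q_j$. It contains no other chain node, and neither $s$ nor $t$.

*Existence of paths.* We claim that $A_{ij}$ contains a simple path $P_{ij}$ from $p_i$ to $q_j$. Otherwise it splits into sets $A'\ni p_i$ and $A''\ni q_j$ with no edge between them. Edge by edge, we then have

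$$c(S_0\cup A')+c(S_0\cup A'')=c(S_0)+c(S(i,j)).$$

The sets on the left are admissible for $(i,j-1)$ and $(i-1,j)$. So (1) gives $\psi(i,j)\le0$, a contradiction.

*Disjointness.* If $i-j=i'-j'$ and $i<i'$, then $S(i,j)\subseteq S(i'-1,j'-1)$. Hence $A_{ij}$ and $A_{i'j'}$ are disjoint. Every node therefore lies on at most $\Delta$ of the paths.

*Counting.* Fix a row $i$. Start a random walk at $p_i$ that chooses an incident edge uniformly at each step. It begins by following $P_{ij}$ with probability

$$\pi_j=\prod_{v\in P_{ij},\,v\ne q_j}\frac1{\deg v}.$$

No path of this row is a prefix of another, because $q_j$ is the only node of the second chain on $P_{ij}$. Thus $\sum_j\pi_j\le1$. By the inequality of arithmetic and geometric means, $\sum_j\ln(1/\pi_j)\ge k_i\ln k_i$.

Summing over the rows and using $\ln x\le x/\mathrm e$, we obtain

$$\sum_ik_i\ln k_i\le\Delta\sum_{v:\,\deg v\ge1}\ln\deg v\le\frac{2N\Delta}{\mathrm e}.\qquad∎$$

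## E Proof of Theorem 5

### E.1 Gadgets with offset zero

Fix $x=(a,b)\in\Omega$ and put $d=a-b$. Let $\mathcal R(x)$ be the set of states $(a',b')\ne x$ with

$$a'\le a,\qquad b'\ge b,\qquad a'-b'\ge d_0.$$

For each $k\ge1$, at most $k+1$ of these states have $a'-b'=d-k$, and each such state has value at most $4^{-k}h(d)$. Therefore

$$\sum_{y\in\mathcal R(x)}c(S(y))\le h(d)\sum_{k\ge1}(k+1)4^{-k}=\tfrac79h(d)<c(S(x)).$$

So some edge $e_x=(u,v)$ leaves $S(x)$ but leaves no $S(y)$ with $y\in\mathcal R(x)$.

Both $(a-1,b)$ and $(a,b+1)$ belong to $\mathcal R(x)$, and $S(a-1,b)\subseteq S(x)\subseteq S(a,b+1)$. It follows that

$$u\in S(a,b)\setminus S(a-1,b),\qquad v\in S(a,b+1)\setminus S(a,b).\tag{6}$$

In particular, $u$ is not $s$, $t$ or any $q_j$, and $v$ is not $s$, $t$ or any $p_i$. So $e_x$ is inner and does not join two nodes of the same chain.

Suppose that $e_x=e_{x'}$ for a different state $x'=(a',b')\in\Omega$. Then $x'\notin\mathcal R(x)$ and $x\notin\mathcal R(x')$, which forces $(a'-a)(b'-b)>0$. By symmetry, assume $a<a'$ and $b<b'$. Then

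$$u\in S(a,b)\subseteq S(a'-1,b'),$$

contrary to (6) for $x'$. Thus the gadget has at least $|\Omega|$ inner edges that do not lie within a chain.

### E.2 Arbitrary offset

Take a gadget of size $N$ with offset $C$. Add the infinite edges $(p_{i+1},p_i)$ and $(q_{j+1},q_j)$. The costs of admissible sets are unchanged, and every finite $st$-cut is now admissible for some state. So a maximum flow has value $C+\min F$.

Pass to the residual graph of this flow. The cost of every $st$-cut drops by $C+\min F$. Since $F\ge0$, we may add an edge $(s,t)$ of capacity $\min F$, omitting it if this is zero. The result models $F$ with offset zero.

Each original inner edge gives at most two residual edges, and the added inner edges and their reverses lie within the chains. By Appendix E.1, $2N\ge|\Omega|$. ∎

### E.3 Proof of Corollary 3

(i) Take $h(d)=4^{|d|}-1$, $d_0=0$ and $d_1=M$. Then $\Omega$ consists of the $M(M+1)/2$ states with $a>b$.

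(ii) By Lemma 1(ii), we may replace $\ln\cosh d$ by

$$h(d)=\ln\cosh d+d+\ln2=\ln(1+\mathrm e^{2d}).$$

For $0\le y\le1$ we have $y\ln2\le\ln(1+y)\le y$. Hence $h(d)/h(d-1)\ge\mathrm e^2\ln2>4$ for $d\le0$. Take $d_0=-M$ and $d_1=0$. Then $\Omega$ consists of the $M(M-1)/2$ states with $1\le a\le b\le M-1$.

(iii) By Lemma 1(iv), we may restrict $p$ to the labels $4^k+4^a$ and $q$ to the labels $4^k-4^{k-b}$, where $0\le a,b\le k$. The potential becomes

$$16^a+16^{k-b}+2\cdot4^{k+a-b}.$$

Drop the two unary terms and apply Theorem 5 to chains of length $k$, with $d_0=-k$ and $d_1=k$. Its proof holds for chains of any positive length, and here $|\Omega|=k^2$. ∎

## F Proof of Proposition 1

Number the edges of the matching from $1$ to $\mu$. For $0\le k\le\mu$, consider the labeling that gives $l_M$ to the ends of the first $k$ edges and $l_0$ to all other vertices. Let $Z_k$ be its smallest optimal admissible set. By Lemma 4, $Z_0\subseteq\dots\subseteq Z_\mu$.

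Fix $k\ge1$. Let the labels of the $k$-th pair vary, and keep all other labels as in the $k$-th labeling. By Lemma 4, every resulting labeling has an optimal admissible set between $Z_{k-1}$ and $Z_k$. So merging $Z_{k-1}$ into $s$ and the complement of $Z_k$ into $t$ preserves all their cut values.

The merged graph is a gadget for $F$ plus unary terms. By Lemma 1(ii), at least $\sigma(F)$ edges have both ends in $Z_k\setminus Z_{k-1}$. These $\mu$ node sets are disjoint and contain neither $s$ nor $t$, which proves the bound. ∎
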